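# The Price of Limited Sharing in Multi-agent Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited shared information multi-agent multi-armed bandit (LSI-MAMAB) model of Shao, Wang and Fang, $M$ agents play the same $N$ arms for $T$ steps, and each agent discloses rewards only for her own subset of arms. Their algorithm has overall regret $O(\sum_i \log T/\Delta_i+MN^2/\Delta_{\min})$. We show that the cost of limited sharing is governed by one explicit parameter $\Gamma\le N$ of the sharing structure. Our algorithm, Race-ETC, replaces $MN^2/\Delta_{\min}$ by $M\Gamma/\Delta_{\min}$ and has worst-case regret $O(M\sqrt{\Gamma T})$, both up to an additive $O(M\log\log 8N)$. It also attains the exact optimal coefficient of $\log T$. For every sharing structure, we prove matching lower bounds for protocols whose broadcasts do not depend on withheld data.

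**Keywords:** Multi-armed bandit, Limited sharing, Minimax regret

## 1 Introduction

Agents who face the same multi-armed bandit learn faster when they pool their observations. Some observations, however, may be too sensitive to disclose. Shao, Wang and Fang [1] introduced the LSI-MAMAB model for this situation: everyone may pull every arm, but agent $m$ reports rewards only for arms in a set $A_m$. With the best choice of its parameter, their main theorem bounds the overall regret of the Balanced-ETC algorithm by

$$\sum_{i=2}^N\frac{32\log T}{\Delta_i}+\frac{4eMN^2}{\Delta_{\min}}+2MN. \tag{1}$$

The first term has the order of a centralized learner's regret. The second is what the population loses while it waits for information, and it dominates when there are many agents. It is the same whether one agent shares or all of them do. We ask what this waiting cost really is for a given family $(A_m)$.

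The first difficulty is scheduling. As arms are discarded, the agents who share only those arms can no longer help. The speed of learning therefore depends on how the sets $A_m$ overlap at every scale.

The second difficulty comes from nearly optimal arms. They cannot be discarded quickly, and they occupy agents who are needed elsewhere.

Our contributions are as follows.

- We define the *sharing complexity* $\Gamma$, which lies between $N/(2M)$ and $N$.
- We design Race-ETC, whose waiting cost is $O(M\Gamma/\Delta_{\min}+M\log\log 8N)$. This improves the second term of (1) by a factor of order at least $N$ for every structure. The same algorithm has the optimal coefficient of $\log T$, which is at least 64 times smaller than that in (1).
- We prove lower bounds for each individual structure. In particular, the minimax regret of non-signalling protocols is $\Theta(M\sqrt{\Gamma T})$, with absolute constants, once $T$ exceeds an explicit threshold.

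## 2 Related Works

**Multi-agent bandits with heterogeneous agents.** The closest work is [1], and we know of no later improvement of (1). In [2, 3], agents can *pull* only certain arms and compete with their own best arm. For the largest individual regret in that model, Blanchard and Goyal [2] obtain minimax optimality within a factor $\log^2T$, and the ratio $\kappa$ of Section 3.2 appears in their bounds. In our model $\kappa$ determines $\Gamma$ only within a factor $\log N$.

**Free riding and free observations.** An agent who watches others explore can have bounded regret [4]. In decoupled bandits [5], a learner inspects one arm per step at no cost. Regret $O(\min\{\sqrt{NT},N/\Delta_{\min}\})$ is then achievable [6]; see [7, 8] for refinements. This resembles the structure in which one agent shares everything, except that our explorer pays for her pulls. Chen, He and Zhang [9] give sharp rates when arms are observed in disjoint groups. These works do not treat general overlapping sharing sets.

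**Techniques we build on.** The form of $\Gamma$ is modelled on the majorizing measure functional of Fernique and Talagrand [10]. Our clearing game is a version of online matching with stochastic rewards [11], and its analysis is in the spirit of the container method [12]. Discarding an arm when a random walk hits a barrier is a classical idea; see [13]. Our elimination rule follows [14], with confidence levels as in MOSS [15]. The plan of verifying a leader and otherwise falling back on a minimax algorithm is due to Jin, Xu, Xiao and Gu [16]. The verification uses a mixture martingale of the kind in [17].

## 3 Problem Formulation

There are $M$ agents and a set $A=\{1,\dots,N\}$ of $N\ge2$ arms. Each pull of arm $i$ gives an independent reward from an unknown distribution $D_i$ on $[0,1]$ with mean $\mu_i$. For the upper bounds we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_N$, and write $\Delta_i=\mu_1-\mu_i$ and $\Delta_{\min}=\Delta_2$.

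In each of $T$ steps the agents act in a fixed order. We call a pair (step, agent) a *slot*. In her slot, agent $m$ pulls any arm, and she may broadcast the arm and its reward if the arm is in $A_m$. As in [1], each set $S_i=\{m:i\in A_m\}$ is nonempty.

A protocol may use $T$, the sets $A_m$ and public randomness. If the sets are not known in advance, they can be learned at an extra cost of $MN$: in step $i\le N$, everyone pulls arm $i$ and broadcasts if she is willing.

A protocol is *non-signalling* if earlier broadcasts and public randomness determine whether an agent broadcasts in a slot and, if so, which arm she pulls. In her other slots she may use everything she knows. Without this condition, an agent could encode sensitive rewards in the timing of her broadcasts. Balanced-ETC and Race-ETC are both non-signalling.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $L=\log\log(8N)\ge1$.

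### 3.1 The Overall Regret

If agent $m$ pulls arm $\pi_m(t)$ in step $t$, the overall regret is

$$R(T)=\mathbb E\sum_{m=1}^M\sum_{t=1}^T\Delta_{\pi_m(t)}.$$

For $\mu_1<1$ and $i\ge2$, let $K_i$ be the infimum of $\mathrm{KL}(D_i,D')$ over distributions $D'$ on $[0,1]$ with mean above $\mu_1$. Even with full sharing, a protocol whose regret is $o(T^a)$ for all $a>0$ on all instances has $\liminf R(T)/\log T\ge\sum_{i\ge2}\Delta_i/K_i$ [19]. Pinsker's inequality gives $K_i\ge2\Delta_i^2$. Honda and Takemura [18] proved that

$$K_i=\max_{0\le\lambda\le1/(1-\mu_1)}\mathbb E_{X\sim D_i}\log\bigl(1+\lambda(\mu_1-X)\bigr). \tag{2}$$

### 3.2 The Sharing Complexity

Let $q$ range over sub-probability vectors on $A$, and each $p_m$ over sub-probability vectors supported on $A_m$. Define

$$y_i(x)=\sum_{m=1}^M\min\{1,e^xp_m(i)\},\qquad \Gamma=\inf_{q,p_1,\dots,p_M}\ \max_{i\in A}\int_0^{\log(e/q_i)}\frac{dx}{y_i(x)}. \tag{3}$$

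Informally, arm $i$ must collect $\log(e/q_i)$ units of evidence to be selected. Agent $m$ first gives it a fraction $p_m(i)$ of her time, and multiplies this fraction by $e^x$ once it has collected $x$ units. The integral is the time that arm $i$ needs.

The function $y_i$ is nondecreasing and the upper limit is at least $1$. Hence halving $q_i$ at most doubles the $i$-th integral, and so does halving all the $p_m(i)$. We call this the *halving property*.

**Lemma 3.1.** *Let $s=\min_i|S_i|$ and $\kappa=\max_{\emptyset\ne U\subseteq A}|U|/|\bigcup_{i\in U}S_i|$. Then*

$$\frac N{2M}\le\frac\kappa2\le\Gamma\le\min\Bigl\{\frac Ns,\ \kappa\log(eN)\Bigr\}.$$

*Moreover, for each $n$ there is a schedule of at most $2\Gamma n+1$ steps in which every arm is pulled and broadcast $n$ times.*

For example, if $s$ agents share everything and the others share nothing, then $\Gamma=\Theta(N/s)$.

Suppose instead that each agent shares one arm, and let $s_1\le\dots\le s_N$ be the sorted sizes $|S_i|$. Then the best choice is $y_i\equiv|S_i|$, and $\Gamma=\Theta(\max_k\log(ek)/s_k)$. Indeed, one of the first $k$ arms has weight at most $1/k$, while the weights $1/(2k^2)$ are feasible. Thus the balanced setting in the experiments of [1] has $\Gamma=\Theta((N/M)\log N)$, although it has the same $\kappa$ as full sharing.

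## 4 Minimizing Overall Regret

### 4.1 Race-ETC Algorithm

To *explore* an arm means that an agent pulls it and broadcasts the result. Fixed numbers of explorations follow the schedule of Lemma 3.1. Every empirical mean uses only the fresh samples just drawn. An agent with nothing to explore pulls the current *leader* and stays silent.

**The clearing game.** We schedule exploration through an auxiliary game with a parameter $\rho\in(0,1]$. Initially all arms are alive. In each slot, the agent aims at an arm of her set $A_m$, if it is nonempty. The slot is then a *hit* with probability $\rho$, independently of everything else, and a hit removes that arm.

For a game of $H$ steps, let $\phi_\sigma(U)$ be the least probability that some arm survives, given that $U$ is the alive set after slot $\sigma$. Thus $\phi_{MH}(U)=\mathbb I[U\ne\emptyset]$, and if slot $\sigma$ belongs to agent $m$,

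$$\phi_{\sigma-1}(U)=(1-\rho)\phi_\sigma(U)+\rho\min_{i\in A_m}\phi_\sigma(U\setminus\{i\}). \tag{4}$$

If $A_m=\emptyset$, then $\phi_{\sigma-1}=\phi_\sigma$. By induction, each $\phi_\sigma$ is monotone in $U$. Let $H(\rho)$ be the least $H$ for which $\phi_0(A)\le1/2$.

**Races.** A race looks for an arm whose mean is near or above a threshold $\theta$. Arms well below $\theta$ die much faster than arms in the clearing game. If the arms are not cleared in time, then most of the pulls that mattered to the game must have gone to good arms. The race returns the arm of one such pull. In this way, nearly optimal arms that hold up the schedule become the answer.

**Algorithm 1: Race$(B,\theta,u)$**, for $\emptyset\ne B\subseteq A$, $\theta\in[0,1]$ and $u\in(0,1/2]$.

1. Give each arm of $B$ a counter starting at $h=\lceil2/u\rceil$. On a reward $X$, the counter moves up by one with probability $(1+X-\theta)/2$, and otherwise down by one. If it first reaches zero at exploration number $\tau$, the arm dies at exploration number $\tau$ or $\tau+1$, according to a fair coin.
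2. Explore each arm of $B$ exactly $n_0=\lceil2h/u\rceil$ times.
3. Put $\rho=u^2/100$ and play $H(\rho)$ steps. In slot $\sigma$, with alive set $U$, agent $m$ explores an arm $i\in A_m\cap U$ maximizing $\phi_\sigma(U)-\phi_\sigma(U\setminus\{i\})$. Call the maximum $g_\sigma$. If $A_m\cap U=\emptyset$, she does not explore and $g_\sigma=0$.
4. Draw a slot with probability proportional to $g_\sigma$ and return its arm. If all weights vanish, return any arm of $B$.

**Epochs.** If $T\le6\Gamma$, any protocol satisfies the bound (5) below, because $R(T)\le MT$. We therefore assume $T>6\Gamma$, which gives $\Lambda:=\log(MT/N)>1$. Put $w_r=0.98^r$, let $\bar r$ be the least $r$ with $w_r^2\le N/(MT)$, and let $\mathrm{rad}_r=w_r\sqrt{\bar r-r+1}$.

**Algorithm 2: Epochs.** Start with $B_1=A$, $b_0=0$ and any arm $I_0$. For $r=1,\dots,\bar r$, do the following with $I_{r-1}$ as leader.

1. Let $J_0=I_{r-1}$. Explore it $\lceil w_r^{-2}\rceil$ times. Its *score* is its empirical mean.
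2. Let $u_j=j^2w_r$. For each $j\ge1$ with $b_{r-1}+2u_j\le1$, let $J_j=\mathrm{Race}(B_r,b_{r-1}+2u_j,u_j)$. Explore $J_j$ another $\lceil j/u_j^2\rceil$ times. Its score is its empirical mean minus $u_j/4$.
3. Let $b_r\in[0,1]$ be the highest score, and $I_r$ a candidate attaining it.
4. Explore each arm of $B_r$ exactly $\lceil w_r^{-2}\rceil$ times, and set $B_{r+1}=\{i\in B_r:\hat\mu_i\ge\hat\mu_{I_r}-\mathrm{rad}_r\}$.

After the last epoch, everyone pulls $I_{\bar r}$.

**Verification.** To obtain the exact coefficient of $\log T$, we make one early attempt to certify the leader. Let $n_1=\lceil\sqrt\Lambda\rceil$ and $n_2=\lceil\Lambda^2\rceil$. Let $r^*\le\bar r$ be the least $r$ with $w_r^{-2}\ge n_1$.

**Algorithm 3: Race-ETC.**

1. Run epochs $1,\dots,r^*$ of Algorithm 2, and make $I=I_{r^*}$ the leader.
2. Explore every arm $n_1$ times. If $\hat\mu_I<\hat\mu_i+\Lambda^{-1/8}$ for some $i\ne I$, go to line 5.
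3. Explore $I$ another $n_2$ times, and set $b=\hat\mu_I-\Lambda^{-1/2}$.
4. Explore each $i\ne I$ at most $n_2$ times. Stop and *reject* $i$ as soon as its rewards $X_1,\dots,X_n$ satisfy
$$V_n:=\int_0^{1/(1-b)}e^{-\lambda}\prod_{l=1}^n\bigl(1+\lambda(b-X_l)\bigr)\,d\lambda\ \ge\ e^\Lambda.$$
If every $i\ne I$ is rejected, everyone pulls $I$ until the end.
5. Otherwise, run Algorithm 2 afresh for the remaining steps.

### 4.2 Regret Analysis

**Theorem 4.1.** *For every sharing structure, instance and horizon, Race-ETC satisfies*

$$R(T)\le C\left(\sum_{i=2}^N\frac{\log(1+MT\Delta_i^2/N)}{\Delta_i}+M\min\Bigl\{\frac{\Gamma}{\Delta_{\min}},\sqrt{\Gamma T}\Bigr\}+ML\right). \tag{5}$$

*Moreover, for a fixed structure and a fixed instance with $\mu_1<1$,*

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{i=2}^N\frac{\Delta_i}{K_i}. \tag{6}$$

Since $\Gamma\le N$, the bound (5) is always $O(\sum_i\log T/\Delta_i+MN/\Delta_{\min})$. Since $\log(1+x)\le\sqrt x$, its first sum is at most $\sqrt{NMT}\le M\sqrt{2\Gamma T}$. Hence $R(T)\le CM(\sqrt{\Gamma T}+L)$ on every instance.

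*Outline of the proof.* The proof has four lemmas, and complete arguments are in the appendices. We let every procedure run to completion, and count regret only in the first $T$ steps.

The main step relates $\Gamma$ to the clearing game.

**Lemma 4.2.** $H(\rho)\le C(\Gamma/\rho+L)$.

This bound carries over to races, whatever the means of the arms are.

**Lemma 4.3.** *Race$(B,\theta,u)$ has the following properties.*

1. *It lasts at most $C(\Gamma/u^2+L)$ steps.*
2. *An arm with $\mu_i\le\theta-u$ is explored at most $C/u^2$ times in expectation.*
3. *If $\max_{i\in B}\mu_i\ge\theta+u$, then with probability at least $1/2$ the returned arm has mean above $\theta-u$.*

Each epoch then reduces the leader's error by a constant factor. Write $\|Z\|_4=(\mathbb EZ^4)^{1/4}$.

**Lemma 4.4.** *In Algorithm 2, $Z_r=\mu_1-\min\{b_r,\mu_{I_r}\}$ satisfies $\|Z_r\|_4\le Cw_r$ for $0\le r\le\bar r$.*

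Summing over epochs gives the finite-time bound.

**Lemma 4.5.** *The regret of Algorithm 2 over at most $T$ steps satisfies (5).*

Finally, Appendix F shows that verification changes only the constant in (5), and that it succeeds with probability tending to one at the cost stated in (6).

### 4.3 Can Any Protocol Wait Less?

Let $R^*(T,\Delta)$ be the infimum, over non-signalling protocols, of the largest regret on instances with $\Delta_{\min}\ge\Delta$. Let $R^*(T)$ be the same quantity with no condition on the gaps.

**Theorem 4.6.** *For every sharing structure, every $T$, and every $\Delta\in(0,1/8]$ with $\Delta^2\le c\Gamma/L$,*

$$R^*(T,\Delta)\ge c\left(\frac N\Delta\log\Bigl(1+\frac{MT\Delta^2}N\Bigr)+M\min\Bigl\{\frac\Gamma\Delta,\,T\Delta\Bigr\}\right).$$

The proof reads a feasible solution of (3) off any protocol with small regret.

**Corollary 4.7.** *For every sharing structure, the following hold with absolute constants.*

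1. *If $T\ge\max\{\Gamma,L^2/\Gamma\}$, then $R^*(T)=\Theta(M\sqrt{\Gamma T})$.*
2. *If $\Delta\le c\min\{1,\Gamma/L\}$ and $T\ge\Gamma/\Delta^2$, then*
$$R^*(T,\Delta)=\Theta\left(\frac N\Delta\log\Bigl(1+\frac{MT\Delta^2}N\Bigr)+\frac{M\Gamma}\Delta\right).$$

In the second formula, the first term is the regret under full sharing. The price of limited sharing is the additive term $M\Gamma/\Delta$.

**Remark 4.8.** If every $A_m$ is $A$ or $\emptyset$, the lower bounds hold for all protocols. Letting the sharing agents publish all their rewards and coins makes any protocol non-signalling without changing its pulls. With a single sharing agent, this shows that $MN/\Delta_{\min}$ is the best possible structure-independent replacement for the second term of (1).

## 5 Conclusion

We have shown that the sharing complexity $\Gamma$ determines the worst-case cost of limited sharing, and that one algorithm attains this cost together with the optimal asymptotic constant.

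Several questions remain. The table (4) has size exponential in $N$, and we have not optimized the constant in (5). We do not know whether the factor $L$ is needed. Finally, we have studied only the overall regret, and have not adapted the incentive mechanism of [1] to Race-ETC.

# Appendices

## A Proof of Lemma 3.1

Since $y_i(x)\le e^xy_i(0)$, the $i$-th integral in (3) is at least

$$\int_0^1\frac{e^{-x}\,dx}{y_i(0)}\ge\frac1{2y_i(0)}. \tag{7}$$

For every $U$ we have $\sum_{i\in U}y_i(0)\le|\bigcup_{i\in U}S_i|$. So some arm has $y_i(0)\le1/\kappa$, which gives $\Gamma\ge\kappa/2$. Taking $U=A$ gives $\kappa\ge N/M$.

For the upper bounds take $q_i=1/N$. The choice $p_m(i)=1/N$ on $A_m$ gives $y_i(x)\ge s\min\{1,e^x/N\}$, so $\Gamma\le N/s$. The fractional form of Hall's theorem gives vectors $p_m$ with $y_i(0)\ge1/\kappa$ for all $i$, so $\Gamma\le\kappa\log(eN)$.

Finally, Hall's theorem matches $n$ copies of each arm into $\lceil\kappa n\rceil\le2\Gamma n+1$ copies of each agent. ∎

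## B Proof of Lemma 4.2

**Step 1: phases.** Take a solution of (3) with value at most $2\Gamma$, and replace $q_i$ by $(q_i+1/N)/2$. By the halving property, the value is now at most $4\Gamma$. Let $k_i\ge1$ be the largest $k$ with $2^{k-1}\le\log(e/q_i)$. Then $k_i\le CL$ and $e^{-2^{k_i}}\le q_i/e$. By (7) and the monotonicity of $y_i$,

$$\frac1{y_i(0)}\le8\Gamma,\qquad\sum_{k=1}^{k_i}\frac{2^k}{y_i(2^k)}\le4\sum_{k=1}^{k_i}\int_{2^{k-2}}^{2^{k-1}}\frac{dx}{y_i(x)}\le16\Gamma.$$

Put $a=\lceil34/\rho\rceil$. Phase $0$ of every arm consists of the first $\lceil8a\Gamma\rceil$ steps. For $k=1,\dots,k_i$, phase $k$ of arm $i$ consists of the next $\lceil a2^k/y_i(2^k)\rceil$ steps. All phases end within $24a\Gamma+CL$ steps.

**Step 2: a strategy.** Let $d_0=1$, and $d_k=\lceil e^{2^k}\rceil$ for $k\ge1$. We claim that there are sets of slots $O_i^k$, for $0\le k\le k_i$, such that:

- $O_i^k$ consists of $a2^k$ slots in phase $k$ of arm $i$, all belonging to agents in $S_i$;
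- for each $k$, every slot lies in at most $d_k$ of the sets $O_i^k$.

Fix $k$. Assign to arm $i$ a fraction of each slot of agent $m$ in its phase $k$, namely $p_m(i)$ if $k=0$ and $\min\{1,e^{2^k}p_m(i)\}$ otherwise. Each arm receives at least $a2^k$ in total, and each slot has load at most $d_k$. Integrality of bipartite flows with unit edge capacities proves the claim.

Say that the slots of $O_i^k$ are *offered* to $i$. A slot in phase $0$ is offered to at most one arm. Our strategy aims at an alive arm to which the slot is offered, whenever one exists. Other slots are wasted, which can only increase the survival probability because $\phi$ is monotone.

Fix an arm $i$. We show that it survives with probability at most $e^{-2^{k_i}}$. Summing over $i$ then bounds the failure probability by $1/e$, which proves the lemma.

**Step 3: a search procedure.** Given a set $G$ of pairs $(j,k)$ with $1\le k\le k_j$, we grow a set $F$ of slots, starting from $F=O_i^{k_i}$. Call $O_j^k$ *covered* if at least half of it lies in $F$. For $k\ge1$, call $(j,k)$ *exposed* if $O_j^k$ is covered or $O_j^k\cap F$ contains a hit.

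While there is an exposed pair $(j,k)$ that has not been queried and for which $O_j^{k-1}$ is not covered, *query* the first such pair. If it belongs to $G$, add $O_j^{k-1}$ to $F$.

For fixed $G$, the procedure looks only at hits in slots that are already in $F$. The hit indicator $\xi$ of a new slot has $\mathbb Ee^{-\xi}\le e^{-\rho/2}$. By optional stopping, the final set satisfies

$$\mathbb E\exp\bigl(\rho|F|/2-\mathrm{hits}(F)\bigr)\le1. \tag{8}$$

This remains true when $G$ is random and independent of the hits. We let $G$ contain each pair $(j,k)$ independently with probability $\delta_k=2^{-k}/d_k$. Note that $\delta_k\le1/2$ and $\log(1/\delta_k)\le2^{k+1}$.

**Step 4: survival produces a set with few hits.** Fix an outcome of the hits in which $i$ survives. Let $G^*$ be the set of pairs $(j,k)$ such that $j$ is alive at the start of its phase $k$. Let $F^*$ be the result of the procedure for $G^*$, and put $f=|F^*|/a\ge2^{k_i}$.

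Every slot of $F^*$ is offered to an arm that is still alive after that slot. A hit in $F^*$ therefore removes some other arm $j$, and the slot lies in some $O_j^k$. The slot is offered to two arms, so $k\ge1$.

The pair $(j,k)$ is exposed and belongs to $G^*$. Hence $O_j^{k-1}$ is covered when the procedure stops. If $k\ge2$, then $(j,k-1)$ is in turn exposed and in $G^*$. Continuing downwards, we find that $O_j^0$ is covered. Different hits remove different arms, and the sets $O_j^0$ are disjoint and have size $a$. Therefore

$$\mathrm{hits}(F^*)\le2f.$$

**Step 5: the random search often finds this set.** For each $k\ge1$, at most $2fd_k$ sets $O_j^k$ contain a hit of $F^*$, and at most $d_k|F^*|/(a2^{k-1})\le fd_k$ are covered. So the run with $G^*$ makes at most $3fd_k$ queries at level $k$.

Each positive query at level $k$ adds at least $a2^{k-2}$ new slots. The sum of $2^{k+1}$ over positive queries is thus at most $8f$. Given the hits, $G$ answers all queries of this run as $G^*$ does with probability at least

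$$e^{-8f}\prod_{k\ge1}(1-\delta_k)^{3fd_k}\ge\exp\Bigl(-8f-6f\sum_{k\ge1}2^{-k}\Bigr)=e^{-14f}.$$

When it does, $F=F^*$. Since $\rho|F^*|/2\ge17f$, inequality (8) gives

$$1\ge\mathbb E\bigl[\mathbb I[i\text{ survives}]\,e^{17f-2f-14f}\bigr]\ge e^{2^{k_i}}\Pr(i\text{ survives}).\qquad∎$$

## C Proof of Lemma 4.3

Part 1 follows from Lemmas 3.1 and 4.2, since $n_0\le C/u^2$.

**Part 2.** Call an arm *bad* if $d=\theta-\mu_i\ge u$. Its counter is a simple random walk with upward probability $p=(1-d)/2$, so $\tau$ is almost surely finite. For $n\ge h$ with $n\equiv h\pmod2$, the first-passage formula [20] gives

$$\Pr(\tau=n)=\frac hn\binom n{(n+h)/2}p^{(n-h)/2}(1-p)^{(n+h)/2}.$$

If $p=0$, the arm dies in line 2. Otherwise, for such $n\ge n_0\ge2h/u$,

$$\frac{\Pr(\tau=n+2)}{\Pr(\tau=n)}=\frac{n(n+1)(1-d^2)}{(n+2)^2-h^2}\le\frac{1-u^2}{1-u^2/4}\le1-\frac34u^2.$$

Summing a geometric series gives $\Pr(\tau=n)\ge\frac34u^2\Pr(\tau\ge n)$.

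Let $\tau'\in\{\tau,\tau+1\}$ be the lifetime of the arm. For any $n>n_0$, let $n'\in\{n-1,n\}$ have the parity of $h$. Then $\Pr(\tau'=n)=\frac12\Pr(\tau=n')$ and $\Pr(\tau'\ge n)\le\Pr(\tau\ge n')$.

Lifetimes are independent, and the choices in line 3 depend only on the history of deaths. Consequently, given that history, each exploration of a bad arm in line 3 kills it with probability at least $\frac38u^2$. The arm is therefore explored at most $n_0+8/(3u^2)$ times in expectation.

**Part 3.** Let $\xi_\sigma$ indicate a death in slot $\sigma$, and let $U_\sigma$ be the alive set after that slot. Put $W=\sum g_\sigma$ and $W^\dagger=\sum g_\sigma\xi_\sigma$. Let $W^{\rm bad}$ be the total weight of slots in which a bad arm is explored. By (4),

$$\phi_\sigma(U_\sigma)-\phi_{\sigma-1}(U_{\sigma-1})=(\rho-\xi_\sigma)g_\sigma.$$

An arm with mean at least $\theta+u$ ever dies with probability at most $(\frac{1-u}{1+u})^h\le e^{-4}$. If it survives, then $\phi_{MH}(U_{MH})=1$, while $\phi_0(U_0)\le1/2$. Summing over slots gives

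$$\rho W\ge W^\dagger+1/2.$$

Since $g_\sigma\in[0,1]$, a slot in which a bad arm is explored satisfies

$$\mathbb E[e^{-g_\sigma\xi_\sigma}\mid\text{past deaths}]\le1-\tfrac38u^2(1-e^{-g_\sigma})\le e^{-3u^2g_\sigma/16}.$$

Hence $\mathbb E\exp(\frac3{16}u^2W^{\rm bad}-W^\dagger)\le1$. By Markov's inequality, $\frac3{16}u^2W^{\rm bad}\le W^\dagger+2$ with probability at least $1-e^{-2}$.

When both events hold, $W>0$ and $\frac3{16}u^2W^{\rm bad}\le4\rho W$, so $W^{\rm bad}\le W/4$. The returned arm is not bad with probability at least $\frac34(1-e^{-2}-e^{-4})>\frac12$. ∎

## D Proof of Lemma 4.4

Let $\nu_r=\max_{i\in B_r}\mu_i$ and $\nu_0=\mu_1$. Note that $I_r\in B_{r+1}\subseteq B_r$.

**Accuracy of the scores.** In epoch $r$, put $u_0=0$ and

$$Y_r=\max_{j\ge0}\bigl(|\hat\mu_{J_j}-\mu_{J_j}|-u_j/4\bigr)_+,$$

where the empirical means are those used for the scores. Set $Y_0=0$.

For $j\ge1$, Hoeffding's inequality shows that the $j$-th term exceeds $x$ with probability at most $2e^{-j/8}e^{-2jx^2/u_j^2}$. Its fourth moment is thus at most $e^{-j/8}j^6w_r^4$. The term $j=0$ has fourth moment at most $w_r^4$. Summing over $j$ gives $\|Y_r\|_4\le Cw_r$.

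The score of $J_j$ lies between $\mu_{J_j}-u_j/2-Y_r$ and $\mu_{J_j}+Y_r$. Hence

$$b_r\le\mu_{I_r}+Y_r,\qquad b_r\ge\mu_{I_{r-1}}-Y_r\ge b_{r-1}-Y_{r-1}-Y_r. \tag{9}$$

**Progress in one epoch.** Condition on the earlier epochs. Let $X=(\nu_r-b_{r-1})_+$ and $z=\sqrt{X/(12w_r)}$. At least $z-1$ indices $j\ge1$ lie in $[z,2z]$. Each has $X/12\le u_j\le X/3$, so its race is run and part 3 of Lemma 4.3 applies.

Let $\mathcal F$ be the event that none of these races returns an arm with $\mu_{J_j}>b_{r-1}+u_j$. Its conditional probability is at most $2^{1-z}$, so

$$\mathbb E\bigl[X^4\mathbb I[\mathcal F]\bigr]\le(12w_r)^4\sup_{z\ge0}z^82^{1-z}\le Cw_r^4.$$

Outside $\mathcal F$ we have $b_r\ge b_{r-1}+X/24-Y_r$. Using (9) on $\mathcal F$, we obtain

$$(\nu_r-b_r)_+\le\tfrac{23}{24}X+X\,\mathbb I[\mathcal F]+Y_{r-1}+Y_r.$$

Now $X\le(\nu_{r-1}-b_{r-1})_+$ and $23/24<0.98$. Induction gives $\|(\nu_r-b_r)_+\|_4\le Cw_r$. By (9), also $\|\nu_r-\mu_{I_r}\|_4\le Cw_r$.

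**Loss through elimination.** Given the history before line 4, a best arm of $B_r$ is discarded with probability at most $e^{-(\bar r-r+1)}$, by Hoeffding's inequality. Even then $\nu_{r+1}\ge\mu_{I_r}$. Therefore, for every $r$,

$$\|\mu_1-\nu_r\|_4\le\sum_{l=1}^{\bar r}\|\nu_l-\nu_{l+1}\|_4\le C\sum_{l=1}^{\bar r}w_le^{-(\bar r-l+1)/4}\le Cw_{\bar r}.$$

The lemma follows from $Z_r\le(\mu_1-\nu_r)+(\nu_r-b_r)_++Y_r$. ∎

## E Proof of Lemma 4.5

Write $\Psi=M\min\{\Gamma/\Delta_{\min},\sqrt{\Gamma T}\}$ and $\tilde Z_r=Z_r\mathbb I[Z_r\ge\Delta_{\min}]$. By Lemma 4.4,

$$\mathbb E\tilde Z_r\le C\min\{w_r,\ w_r^2/\Delta_{\min},\ w_r^4/\Delta_{\min}^3\}. \tag{10}$$

So the pulls after the last epoch cost at most $MT\,\mathbb E\tilde Z_{\bar r}\le C\min\{\sqrt{NMT},N/\Delta_{\min}\}\le C\Psi$. We divide the pulls in epoch $r$ into two kinds.

**Arms with $\Delta_i\le Z_{r-1}$.** These include the leader, and each pull costs at most $\tilde Z_{r-1}$. Epoch $r$ has at most $w_r^{-1/2}$ races, and $\sum_jj/u_j^2\le Cw_r^{-2}$. It therefore lasts at most $C(\Gamma w_r^{-2}+Lw_r^{-1/2})$ steps. By (10), these pulls cost at most

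$$CM\Gamma\sum_r\min\Bigl\{\frac1{w_r},\frac{w_r^2}{\Delta_{\min}^3}\Bigr\}+CML\sum_r\sqrt{w_r}\le\frac{CM\Gamma}{\Delta_{\min}}+CML.$$

For the gap-free bound, split the epochs at $w=\sqrt{\Gamma/T}$. By the same estimate, those with $w_r\ge w$ cost at most $CM\Gamma/w+CML$. The others contain at most $MT$ pulls, and cost at most $MT\sum_{r:w_r<w}\mathbb EZ_{r-1}\le CMTw$. So pulls of this kind cost at most $C(\Psi+ML)$.

**Arms with $\Delta_i>Z_{r-1}$.** Such an arm is not the leader, and it has $\mu_i<b_{r-1}$. It is pulled only if $i\in B_r$. In that case it is pulled at most $Cw_r^{-2}$ times in conditional expectation, by part 2 of Lemma 4.3 and the sample sizes in Algorithm 2.

Put $x_i=\Delta_i^2/w_{\bar r}^2\le2MT\Delta_i^2/N$. It remains to prove that

$$\sum_{r=1}^{\bar r}\frac{\Delta_i^2}{w_r^2}\Pr(i\in B_r)\le C\log(1+x_i). \tag{11}$$

Let $r_i$ be the largest $r\le\bar r$ such that $r=1$ or $\mathrm{rad}_{r-1}>\Delta_i/4$. For $r>r_i$, Hoeffding's inequality and Lemma 4.4 give

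$$\Pr(i\in B_r)\le\Pr(Z_{r-1}>\Delta_i/2)+e^{-\Delta_i^2/(16w_{r-1}^2)}\le Cw_r^4/\Delta_i^4.$$

These epochs have $w_r\le\Delta_i$. They contribute at most $C$ to (11), and they exist only if $x_i\ge1$.

The epochs $r\le r_i$ contribute at most $Cv$, where $v=\Delta_i^2/w_{r_i}^2\le x_i$. If $v\le2$, then $v\le C\log(1+x_i)$. If $v>2$, then $r_i>1$ and $w_{r_i}<\Delta_i$. The inequality $\mathrm{rad}_{r_i-1}>\Delta_i/4$ now gives

$$v\le C(\bar r-r_i+2)\le C\bigl(1+\log(w_{r_i}/w_{\bar r})\bigr)\le C\log(1+x_i).\qquad∎$$

## F Proof of Theorem 4.1

Since $T>6\Gamma$, we have $N\le2M\Gamma\le2\Psi$. Lines 1 and 5 of Algorithm 3 are covered by Lemma 4.5. By (10) and $n_1\le w_{r^*}^{-2}$, the pulls of the leader in line 2 cost at most

$$M\min\{T,2\Gamma n_1+1\}\,\mathbb E\tilde Z_{r^*}\le C(\Psi+M).$$

**A wrong leader.** If $I\ne1$, it passes line 2 with probability at most $e^{-\Lambda^{1/4}}$, by Hoeffding's inequality. The time spent exploring in lines 3 and 4 then costs at most

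$$2M(2\Gamma n_2+1)e^{-\Lambda^{1/4}}\le CM(\Gamma+1).$$

We have $\Pr(b>\mu_1)\le e^{-2\Lambda}$. If $b\le\mu_1$, the process $V_n$ of arm $1$ is a nonnegative supermartingale with $V_0\le1$. By Ville's inequality it reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. So committing to a wrong leader costs at most $2e^{-\Lambda}MT=2N$.

**The correct leader.** Suppose that $I=1$. The event $b<\mu_1-2\Lambda^{-1/2}$ has probability at most $e^{-2\Lambda}$. Its contribution to the cost of line 4 is at most $Nn_2e^{-2\Lambda}\le CN$. From now on, condition on a value $b\ge\mu_1-2\Lambda^{-1/2}$.

Let $\tau_i$ be the number of explorations of arm $i$ in line 4. For $0<b'\le b$ and $0\le\lambda_1<\lambda_2<1/(1-b')$, define the bounded function

$$\psi(x)=\frac1{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}\log\bigl(1+\lambda(b'-x)\bigr)\,d\lambda\ \le\ \lambda_2.$$

By Jensen's inequality, $\log V_n\ge\log(\lambda_2-\lambda_1)-\lambda_2+\sum_{l\le n}\psi(X_l)$. If $\mathbb E_{D_i}\psi>0$, Wald's identity gives

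$$\mathbb E\tau_i\le\frac{\Lambda-\log(\lambda_2-\lambda_1)+2\lambda_2}{\mathbb E_{D_i}\psi}. \tag{12}$$

**Proof of (5).** If $\Delta_i>4\Lambda^{-1/2}$, take $b'=\mu_i+\Delta_i/2$ and $[\lambda_1,\lambda_2]=[\Delta_i/8,\Delta_i/4]$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\mathbb E_{D_i}\psi\ge3\Delta_i^2/64$. Then (12) gives $\mathbb E\tau_i\le C\Lambda/\Delta_i^2$. If $\Delta_i\le4\Lambda^{-1/2}$, the same bound follows from $\tau_i\le n_2$.

So the explorations of arm $i$ in lines 2 and 4 cost at most $C\min\{\Lambda,\Lambda^2\Delta_i^2\}/\Delta_i$. It remains to check that

$$\min\{\Lambda,\Lambda^2\Delta_i^2\}\le C\log(1+e^\Lambda\Delta_i^2).$$

If $\Delta_i^2\ge e^{-\Lambda/2}$, the logarithm is at least $\Lambda/2$. Otherwise $\Lambda^2\Delta_i^2\le Ce^{\Lambda/2}\Delta_i^2\le C\log(1+e^{\Lambda/2}\Delta_i^2)$. As $e^\Lambda=MT/N$, this proves (5).

**Proof of (6).** Fix the structure and the instance, so that $\Lambda\sim\log T$. Lines 1 and 2 last $O(\sqrt\Lambda)$ steps. The costs found above for a wrong leader and for a low value of $b$ are $O(1)$.

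Fix $\varepsilon\in(0,K_i)$. The objective in (2) is concave, so some $\lambda\in(0,1/(1-\mu_1))$ gives a value above $K_i-\varepsilon$. By continuity, there are $b'<\mu_1$ and an interval $[\lambda_1,\lambda_2]$ around $\lambda$, not depending on $T$, with $\mathbb E_{D_i}\psi\ge K_i-\varepsilon$. For large $T$ we have $b\ge b'$, and (12) gives

$$\mathbb E\tau_i\le\frac{\Lambda+O(1)}{K_i-\varepsilon}.$$

Finally, line 5 is reached with probability $o(1)$. Indeed, $\Pr(I\ne1)\to0$ by Lemma 4.4, and arm $1$ passes line 2 with probability tending to one. By Markov's inequality, each test in line 4 reaches its cap $n_2$ with probability $O(1/\Lambda)$. Once reached, line 5 costs $O(\log T)$ by Lemma 4.5, so it contributes $o(\log T)$. Letting $\varepsilon\to0$ proves (6). ∎

## G Proof of Theorem 4.6

In this appendix the arms are not sorted by their means. Fix $i_0\in\{1,2\}$. In the instance $P_0$, arm $i_0$ is Bernoulli$(\frac12+\Delta)$ and all other arms are Bernoulli$(\frac12)$. For $i\ne i_0$, the instance $P_i$ raises the mean of arm $i$ to $\frac12+2\Delta$. All these instances have $\Delta_{\min}=\Delta$.

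Fix a non-signalling protocol, and let $R$ be its largest regret on these instances, over both choices of $i_0$. We bound $R$ below by each of the two terms.

**The logarithmic term.** This argument is standard [21]. Under $P_0$, some $i\ne i_0$ is pulled at most $R/((N-1)\Delta)$ times in expectation. Each pull contributes at most $16\Delta^2$ to the divergence between the laws of the full history. So $\mathrm{KL}(P_0,P_i)\le32x$, where $x=R\Delta/N$.

The Bretagnolle–Huber inequality states that $P_0(\mathcal A)+P_i(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P_0,P_i)}$ for every event $\mathcal A$. Let $\mathcal A$ be the event that $i$ receives at least half of all pulls. We obtain $2R\ge\frac14MT\Delta e^{-32x}$, and hence

$$1+MT\Delta^2/N\le1+8xe^{32x}\le e^{40x}.$$

Thus $R\ge\frac N{40\Delta}\log(1+MT\Delta^2/N)$.

**The waiting term.** Put $\varepsilon=e^{-18}/16$. We claim that there is an absolute constant $C_1$ such that, for every integer $1\le t\le T$,

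$$R\le\varepsilon Mt\Delta\quad\Longrightarrow\quad\Gamma\le C_1\Delta^2(t+L). \tag{13}$$

This finishes the proof. Indeed, suppose that $\Delta^2\le\Gamma/(4C_1L)$, and take $t=\min\{T,\lfloor\Gamma/(4C_1\Delta^2)\rfloor\}\ge1$. The conclusion of (13) is then false, so $R>\varepsilon Mt\Delta\ge cM\min\{T\Delta,\Gamma/\Delta\}$.

We now assume that $R\le\varepsilon Mt\Delta$ and prove (13).

*Step 1: a candidate solution of (3).* Choose an agent $m_0$ and a step $t_0\le t$ uniformly at random. Let $J$ be the arm she pulls in that step. The regret bound gives $P_0(J\ne i_0)\le\varepsilon$ and $P_i(J\ne i)\le\varepsilon$.

Call a pull in the first $t$ steps *observed* if it is broadcast or is made by $m_0$. The observed history consists of these pulls and their rewards, together with $m_0$, $t_0$, the public coins and the coins of $m_0$. The protocol is non-signalling, so the earlier observed history determines whether a slot contains an observed pull of a given arm. Therefore the likelihood ratio of $P_i$ to $P_0$ on the observed history, after $v$ observed pulls of $i$, is

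$$\mathcal L_v=\prod_{l=1}^v\bigl(1+4\Delta(2X_l-1)\bigr),$$

where $X_1,X_2,\dots$ are the observed rewards of arm $i$.

Charge each broadcast pull to the agent who makes it. Charge every other observed pull of an arm $i$ to a fixed member of $S_i$. Each agent is charged at most twice per step. For $i\ne i_0$, define

$$p_m(i)=\frac{\mathbb E_0[\text{pulls of }i\text{ charged to }m]}{2t},\qquad q_i=P_0(J=i)+\frac\varepsilon N,$$

and give $i_0$ weight zero. These are sub-probability vectors with the required supports, and $\varepsilon/N\le q_i\le2\varepsilon$.

*Step 2: arm $i$ is observed often under $P_i$.* Fix $i\ne i_0$ and put $n=\lceil\Delta^{-2}\rceil$. Under $P_i$, each factor of $\mathcal L_v$ has mean $1+16\Delta^2$. By Ville's inequality, the event $\mathcal E=\{\mathcal L_v\le4e^{16\Delta^2v}\text{ for all }v\}$ has $P_i(\mathcal E)\ge3/4$. On $\mathcal E$, for all $k\ge0$,

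$$\mathcal L_v\le e^{18\cdot2^k}\quad\text{whenever }v\le n2^k. \tag{14}$$

Let $k_i\ge0$ be the largest integer with $q_ie^{18\cdot2^{k_i}}\le1/8$. Then $k_i\le CL$ and $\log(e/q_i)\le40\cdot2^{k_i}$.

Let $N_i$ be the number of observed pulls of $i$. By (14) and a change of measure, $P_i(\mathcal E,\,J=i,\,N_i\le n2^{k_i})\le1/8$. Hence

$$P_i(\mathcal E,\ N_i>n2^{k_i})\ge\tfrac34-\tfrac18-\varepsilon\ge\tfrac12. \tag{15}$$

*Step 3: these observations take time.* Stage $0$ consists of the first $n$ observed pulls of $i$. Stage $k\ge1$ consists of those with numbers in $(n2^{k-1},n2^k]$. Let $t_k'$ be the expected number, under $P_i$, of steps that contain a pull of stage $k$. The stages follow one another in time, and consecutive stages share at most one step. So $\sum_{k=0}^{k_i}t_k'\le t+k_i$.

Consider the $P_i$-expected number of stage-$k$ pulls charged to agent $m$ on the event $\mathcal E$. It is at most $2t_k'$. By (14), each such pull occurs in a slot before which the likelihood ratio is at most $e^{18\cdot2^k}$. Changing measure slot by slot, the expectation is therefore also at most $2te^{18\cdot2^k}p_m(i)$. The smaller of these two bounds is at most

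$$2(t_k'+2^{-k}t)\min\{1,e^{20\cdot2^k}p_m(i)\}.$$

A complete stage $k$ has at least $n2^{k-1}$ pulls. Summing over $m$ and using (15), we get

$$n2^{k-2}\le2(t_k'+2^{-k}t)\,y_i(20\cdot2^k)\qquad(0\le k\le k_i).$$

The function $y_i$ is nondecreasing, and $y_i(0)\ge e^{-20}y_i(20)$. It follows that

$$\int_0^{\log(e/q_i)}\frac{dx}{y_i(x)}\le C\sum_{k=0}^{k_i}\frac{2^k}{y_i(20\cdot2^k)}\le\frac Cn\sum_{k=0}^{k_i}(t_k'+2^{-k}t)\le C\Delta^2(t+L).$$

This holds for every $i\ne i_0$. Average the two solutions obtained from $i_0=1$ and $i_0=2$. By the halving property, the bound then holds for every arm, with four times the constant. This proves (13). ∎

## H Proof of Corollary 4.7

For part 1, the assumption gives $L\le\sqrt{\Gamma T}$, so the upper bound follows from Theorem 4.1. It also gives $T\ge\Gamma$ and $T\ge L$. Hence Theorem 4.6 applies with $\Delta=c\sqrt{\Gamma/T}$ for a small enough $c$, and yields $R^*(T)\ge cM\sqrt{\Gamma T}$.

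For part 2, the lower bound is Theorem 4.6. For the upper bound, note that $ML\le M\Gamma/\Delta$ and that $x=MT\Delta^2/N\ge1/2$. For $\lambda\ge1$ we then have

$$\frac{\log(1+\lambda^2x)}{\lambda}\le\frac{\log(1+x)+2\log\lambda}{\lambda}\le C\log(1+x).$$

Applying this with $\lambda=\Delta_i/\Delta$ to each term of the sum in (5) completes the proof. ∎
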